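# A Short Convergence Proof for the Self-Adaptive Projection and Contraction Method

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give a short, self-contained proof of the convergence theorem of Liao and Wang for the self-adaptive projection and contraction method, applied to a solvable linear variational inequality with a symmetric positive semidefinite matrix. Each step of the method is a contraction in a whole interval of norms, so after finitely many steps one fixed norm serves for all iterations and there are no errors to accumulate. The same estimate shows that, for parameters bounded above and away from zero, the summability condition on their changes can be replaced by a computable test.

**Keywords**—Symmetric linear variational inequalities, Projection and contraction method, Variable parameters, Fejér monotonicity.

## 1. INTRODUCTION

Consider a nonempty closed convex set $\Omega\subset\mathbb R^n$, a symmetric positive semidefinite $n\times n$ matrix $H$, and a vector $c\in\mathbb R^n$. We study the linear variational inequality

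$$x^*\in\Omega,\qquad (x-x^*)^T(Hx^*+c)\ge 0,\quad \forall x\in\Omega, \tag{1}$$

and write $S$ for its solution set. The projection $P_\Omega[z]$ depends continuously on $z$ and is the unique point of $\Omega$ satisfying

$$(z-P_\Omega[z])^T(y-P_\Omega[z])\le 0,\quad \forall y\in\Omega. \tag{2}$$

Hence, for each $\beta>0$, the residual

$$e(x,\beta)=x-P_\Omega[x-\beta(Hx+c)] \tag{3}$$

is continuous in $x$ and vanishes exactly on $S$.

He's projection and contraction method [1,2] moves along $-e(x,\beta)$ with $\beta$ fixed. Its convergence is easy to prove, because every step reduces the distance to every solution in the norm defined by $I+\beta H$. Liao and Wang [3] let $\beta$ change by a factor of at most $1+\tau_k$ at step $k$, where $\sum\tau_k<\infty$, and proved that the method still converges.

In their proof the norm changes with $\beta_k$, and the squared distance is allowed to grow by the factor $1+\tau_k$ at each step. They control this growth three times: by an infinite product to bound the iterates, by a series of errors to make the residual vanish, and by the product again to exclude a second cluster point. The shortest alternative known to us starts from the same perturbed inequality and applies a convergence lemma for perturbed monotone sequences [4, Lemma 2.2], or the theory of variable metric quasi-Fejér sequences that Combettes and Vũ build on it [4, Section 3].

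We show that the perturbation can be avoided altogether. The proof of [3, Lemma 1] produces the term $\beta(x-x^*)^TH(x-x^*)$ and then discards it. A change of $\beta$ alters the squared distance by a multiple of this same term. If the term is kept, step $k$ is seen to reduce the distance in the norm of $I+bH$ for all $b$ in an interval just below $\beta_k$. Since $\{\beta_k\}$ converges, a single $b$ eventually works for every $k$, and the proof ends as it does for a constant parameter.

The ingredients are known. The two inequalities of Lemma 1 are found in [3] (following He) and in [5], respectively, and we prove both. The closing Fejér argument is classical. Using a curvature term to pay for an increasing weight is familiar from online optimization [6] and accelerated primal-dual methods [7]. Our contribution is the free parameter $b$ in Lemma 2 and the resulting reduction to a fixed norm, which we have not seen for this method.

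Throughout, we assume that $S\neq\emptyset$. This is also used in [3], where it is said to follow from semidefiniteness. It does not (take $\Omega=\mathbb R$, $H=0$, $c=1$), and it is plainly necessary for convergence to a solution.

Section 2 states the method, proves the theorem of [3], and then relaxes the rule for the parameters. Section 3 concludes.

As for notation, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. For $b\ge0$, we write

$$\|v\|_b^2=v^T(I+bH)v=\|v\|^2+b\,v^THv .$$

The norm $\|v\|_b$ is nondecreasing in $b$.

## 2. THE SELF-ADAPTIVE METHOD AND ITS CONVERGENCE

**The Method of Liao and Wang**

STEP 0. Choose $\gamma\in(0,2)$, $x^0\in\mathbb R^n$, $\beta_0>0$, and numbers $\tau_k\ge0$ with $\sum_{k=0}^\infty\tau_k<\infty$. Start with $k=0$.

STEP 1. With $e^k=e(x^k,\beta_k)$, put

$$x^{k+1}=x^k-\gamma\alpha_ke^k,\qquad \alpha_k=\frac{\|e^k\|^2}{\|e^k\|_{\beta_k}^2}. \tag{4}$$

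STEP 2. Choose any $\beta_{k+1}$ with

$$\frac{\beta_k}{1+\tau_k}\le\beta_{k+1}\le(1+\tau_k)\beta_k, \tag{5}$$

increase $k$ by one, and return to Step 1.

We omit the stopping test, which only truncates the sequence. If $e^k=0$, then $x^k\in S$, and we set $\alpha_k=1$.

REMARK 1. By (5), $|\ln\beta_{k+1}-\ln\beta_k|\le\tau_k$, so $\{\beta_k\}$ has a limit $\beta_\infty\in(0,\infty)$. In particular,

$$0<B_L:=\inf_k\beta_k\le B_U:=\sup_k\beta_k<\infty. \tag{6}$$

Whenever (6) holds, (4) gives $\alpha_k\ge a:=1/\|I+B_UH\|$.

We first record the two known facts about the residual.

**LEMMA 1.** *Let $x\in\mathbb R^n$, $x^*\in S$, and $0<\beta'\le\beta$. Put $d=x-x^*$, $e=e(x,\beta)$, and $e'=e(x,\beta')$. Then*

$$d^T(I+\beta H)e\ge\|e\|^2+\beta\,d^THd \tag{7}$$

*and*

$$\|e\|\ge\|e'\|. \tag{8}$$

PROOF. Let $g=Hx+c$. Then $P_\Omega[x-\beta g]=x-e\in\Omega$, so (2) with $y=x^*$ and (1) give

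$$(e-\beta g)^T(d-e)\ge0,\qquad \beta(Hx^*+c)^T(d-e)\ge0 .$$

Their sum is $(e-\beta Hd)^T(d-e)\ge0$, which is (7).

By (3), $e$ minimizes $\|v-\beta g\|^2$, and hence $\|v\|^2/\beta-2g^Tv$, over $v\in x-\Omega$. The same holds for $e'$ with $\beta'$. Comparing each minimizer with the other and adding, we get $(1/\beta'-1/\beta)(\|e\|^2-\|e'\|^2)\ge0$. This proves (8), the case $\beta'=\beta$ being trivial. $\square$

The point of the next lemma is that $b$ may be smaller than $\beta_k$.

**LEMMA 2.** *Let $\{x^k\}$ be given by (4), with $\gamma\in(0,2)$ and any parameters satisfying (6). If $b\ge0$ and $b\ge(1-2\gamma\alpha_k)\beta_k$, then*

$$\|x^{k+1}-x^*\|_{\beta_k}^2\le\|x^k-x^*\|_b^2-c_0\|e(x^k,B_L)\|^2,\quad\forall x^*\in S, \tag{9}$$

*where $c_0=\gamma(2-\gamma)/\|I+B_UH\|$.*

PROOF. Let $d=x^k-x^*$. By (4) and (7),

$$\begin{aligned}
\|x^{k+1}-x^*\|_{\beta_k}^2
&=\|d\|_{\beta_k}^2-2\gamma\alpha_k\,d^T(I+\beta_kH)e^k+\gamma^2\alpha_k\|e^k\|^2\\
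&\le\|d\|^2+(1-2\gamma\alpha_k)\beta_k\,d^THd-\gamma(2-\gamma)\alpha_k\|e^k\|^2 .
\end{aligned}$$

The first two terms of the last line add up to at most $\|d\|_b^2$. For the third, use $\alpha_k\ge a$ and (8). $\square$

Both parts of [3, Theorem 1] now follow by choosing $b$.

**THEOREM 1.** *Let $H$ be symmetric positive semidefinite, let $S\ne\emptyset$, and let $\{x^k\}$ be generated by Steps 0–2. Then*

(i) *for all $k\ge0$, all $x^*\in S$, and both $j=k$ and $j=k+1$,*

$$\|x^{k+1}-x^*\|_{\beta_j}^2\le(1+\tau_k)\|x^k-x^*\|_{\beta_k}^2-\frac{\gamma(2-\gamma)}{\|I+B_UH\|}\,\|e(x^k,B_L)\|^2;$$

(ii) *$\{x^k\}$ converges to a point of $S$.*

PROOF. (i) Take $b=\beta_k$ in (9), multiply by $1+\tau_k\ge1$, and note that $\|v\|_{\beta_j}^2\le(1+\tau_k)\|v\|_{\beta_k}^2$ by (5).

(ii) Fix $b>0$ with $(1-2\gamma a)\beta_\infty<b<\beta_\infty$. Since $\beta_k\to\beta_\infty$ and $\alpha_k\ge a$, there is a $K$ such that $(1-2\gamma\alpha_k)\beta_k\le b\le\beta_k$ for all $k\ge K$. Then (9) gives

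$$\|x^{k+1}-x^*\|_b^2\le\|x^k-x^*\|_b^2-c_0\|e(x^k,B_L)\|^2,\quad\forall k\ge K,\ x^*\in S. \tag{10}$$

Hence $\{x^k\}$ is bounded and $e(x^k,B_L)\to0$, so $\{x^k\}$ has a cluster point $\tilde x$, and $\tilde x\in S$ by continuity. By (10) with $x^*=\tilde x$, the sequence $\{\|x^k-\tilde x\|_b\}_{k\ge K}$ is nonincreasing. It has a subsequence tending to zero, so $x^k\to\tilde x$. $\blacksquare$

REMARK 2. The proof of (ii) does not use (i), and it uses (5) only through the existence of a positive limit of $\{\beta_k\}$. Thus (ii) and (10) hold for every positive parameter sequence with a finite positive limit, even one of infinite total variation.

A third choice of $b$ dispenses with the limit as well. This extension is not needed for Theorem 1.

**THEOREM 2.** *Let $H$ be symmetric positive semidefinite, $S\neq\emptyset$, and $\gamma\in(0,2)$. Let $\{x^k\}$ be given by (4), where the parameters satisfy (6) and*

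$$(1-2\gamma\alpha_k)\beta_k\le\beta_{k-1} \tag{11}$$

*for all large $k$. Then $\{x^k\}$ converges to a point of $S$.*

PROOF. Put $V_k(x^*)=\|x^k-x^*\|_{\beta_{k-1}}^2$. Taking $b=\beta_{k-1}$ in (9), we have, for large $k$,

$$V_{k+1}(x^*)\le V_k(x^*)-c_0\|e(x^k,B_L)\|^2,\quad\forall x^*\in S.$$

Also, $\|x^k-x^*\|^2\le V_k(x^*)\le\|x^k-x^*\|^2/a$. As before, $\{x^k\}$ has a cluster point $\tilde x\in S$. The sequence $\{V_k(\tilde x)\}$ is eventually nonincreasing and has a subsequence tending to zero, so $x^k\to\tilde x$. $\blacksquare$

**A Self-Adaptive Rule without Summability**

Fix $0<\beta_{\min}\le\beta_0\le\beta_{\max}$. At iteration $k\ge1$, take any trial value $\beta_k\in[\beta_{\min},\beta_{\max}]$, for instance one that balances $\|e\|$ against $\|\beta He\|$ as in [3]. Compute $e^k$ and $\alpha_k$. If (11) fails, reset $\beta_k=\beta_{k-1}$ and recompute them, after which (11) holds automatically.

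By Theorem 2, the resulting method converges. The rule needs neither a sequence $\{\tau_k\}$ nor an estimate of $\|H\|$, and it accepts every decrease of the parameter within the given interval.

## 3. CONCLUDING REMARKS

We have proved the theorem of Liao and Wang, with its original constant and parameter range, from the single estimate (9). After finitely many steps, their method satisfies the ordinary contraction inequality (10) in a fixed norm. Infinite products, error series, and quasi-Fejér lemmas are therefore unnecessary. For parameters bounded above and away from zero, the same estimate gives convergence under the test (11). We have not tested the resulting rule numerically and make no claim about its speed.
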